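# Learning Holomorphic Functions With Hidden Anisotropy Has Statistical Query Complexity $d^{\Theta(\log^p(1/\epsilon))}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function that depends holomorphically and anisotropically on $d$ variables can be learned from a number of random samples that grows like $\log d$, even if the learner is not told which variables matter. The known algorithms search a hyperbolic cross and need time $d^{\Theta(\log(1/\epsilon))}$ to reach error $\epsilon$ in high dimensions. We determine how much of this search is necessary for the standard class of functions with $\ell^p$-summable anisotropy, $0<p<1$. First, we give an algorithm for Hilbert-valued functions that runs in time $(d/\epsilon)^{O(\log^p(1/\epsilon))}$. It locates interacting variables through the Legendre coefficients of the *squared* residual, and its exponent is smaller than that of any method that scans a fixed dictionary. Second, we prove a matching lower bound for statistical query algorithms, which holds even with very small label noise. Third, we show that robustness has a computational price. Under worst-case measurement errors proportional to $\epsilon$, the optimal statistical query exponent rises to $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$.

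## 1 Introduction

Holomorphy is a principal explanation of why some maps with very many inputs can be learned from little data. It holds for the solution maps of many parametric PDEs [9, 12], and it underlies sample complexity guarantees for sparse polynomials and deep neural networks [1–4]. These guarantees extend to *hidden anisotropy* [1], where the variables have unequal importance and the learner does not know how it is distributed.

Much less is known about running time. This paper addresses three questions.

**(1)** Can such functions be learned from random samples in time polynomial in the dimension $d$ and in $1/\epsilon$?

**(2)** If not, can one improve on exhaustive search over all plausible interactions?

**(3)** How does the answer depend on the accuracy of the data?

Throughout, we write $L=\log(1/\epsilon)$.

### 1.1 Motivations

Consider a uniformly elliptic diffusion equation with coefficient $a_0+\sum_{j=1}^d y_j\psi_j$. Its solution is a Hilbert-valued, holomorphic function of $y\in[-1,1]^d$. The importance of $y_j$ is governed by a number $b_j$ proportional to $\|\psi_j\|_{L^\infty}$ [3, Prop. 4.9]. The usual assumption is a bound on $\|b\|_p$ for some $p<1$.

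If the variables are listed in order of importance, then an explicit space of dimension $\mathrm{poly}(1/\epsilon)$ approximates the function, and learning reduces to linear regression. With data from a black-box code or an experiment, the order may be unavailable. Compressed sensing then uses a hyperbolic cross of order $n=\mathrm{poly}(1/\epsilon)$. This costs only logarithmic factors in the number of samples. However, the hyperbolic cross contains every product of $\lfloor\log_2 n\rfloor$ distinct variables, so it has $d^{\Theta(L)}$ elements when $d$ is large.

### 1.2 Contributions

For $d\ge1/\epsilon$, our results give the following complexities. The upper bounds are running times of explicit algorithms. The lower bounds hold for all Statistical Query (SQ) algorithms, a class that includes ours.

| Errors in the labels | Complexity |
|---|---|
| Independent, bounded noise | $d^{\Theta(L^p)}$ |
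| Worst-case errors of size $\epsilon^A$, for a large constant $A$ | $d^{L^{p+\Theta(1/A)}}$ |
| Worst-case errors of size $\epsilon/8$ | $d^{\Theta(L/\log L)}$ |

The upper bound in the first row also covers exact labels. In contrast, every fixed dictionary that approximates the class has $d^{\Omega(L/\log L)}$ elements. The answer to (2) is therefore positive, and the answer to (1) is negative in the SQ model.

The number of samples remains logarithmic in $d$. For each fixed $p'>p$, we obtain the exponent $O(L^{p'})$ from $\mathrm{poly}(1/\epsilon)\log d$ samples. The sharp exponent $O(L^p)$ uses $\epsilon^{-O(\log L)}\log d$ samples. We do not attain the near-optimal dependence of the sample size on $\epsilon$ that compressed sensing provides.

### 1.3 Related work

Compressed sensing over hyperbolic crosses was analysed in [10]. For Hilbert-valued functions, [1] gives neural network guarantees that are linear in the measurement error, and [2] gives complete algorithms whose cost scales with the size of the cross. Near-optimal sampling rates are established in [4]. That work also shows that uniform recovery is impossible for $d=\infty$ without information on the order of the variables. Sublinear-time methods [11] avoid scanning the dictionary, but they use specially structured sample points. For i.i.d. samples and unordered variables, we know of no earlier algorithm that beats the dictionary barrier on this class, and of no earlier computational lower bound.

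The closest algorithmic work is that of Andoni, Panigrahy, Valiant and Zhang [5], who learn exactly sparse polynomials by correlating the squared labels with orthogonal polynomials. We take the use of squared labels from them. Their analysis rests on the fact that a leading monomial cannot cancel when a polynomial is squared. A holomorphic function has no leading monomial, and cancellation can be complete, as in $\cos^2+\sin^2=1$. Our main technical result, Lemma 6, quantifies how much dependence such cancellation can hide. Its first step is a stable extrapolation estimate of the kind studied in [14].

Nonlinear transformations of labels also appear in [8], and they determine the SQ complexity of sparse and multi-index models with a fixed link function [13, 15, 17]. Here we need bounds that are uniform over a class in which the number of relevant variables grows as $\epsilon\to0$. Our lower bounds use periodic ridge functions, which are familiar hard instances [18], and the standard orthogonality and pairwise independence arguments for SQ algorithms [6, 7].

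## 2 Learning holomorphic functions from random samples

For $\nu\in\mathbb N_0^d$, let $|\nu|=\sum_j\nu_j$ and $\operatorname{supp}\nu=\{j:\nu_j\ne0\}$. We fix $0<p<1$ and $B\ge1$. Unless stated otherwise, constants depend only on $p$ and $B$, and $\epsilon$ is smaller than a constant depending only on them. The constants $c$ and $C$ may change from line to line.

### 2.1 Setup

Let $\mathcal U=[-1,1]^d$, $d\ge2$, carry the uniform probability measure $\varrho$. Let $\mathcal V$ be a real separable Hilbert space, and write $\|\cdot\|_2$ for the norm of $L^2_\varrho(\mathcal U;\mathcal V)$. With $\Psi_\nu$ the orthonormal tensor Legendre polynomials, we write

$$f=\sum_\nu c_\nu\Psi_\nu,\qquad f_\Lambda=\sum_{\nu\in\Lambda}c_\nu\Psi_\nu,\qquad c_\nu\in\mathcal V .$$

The data are pairs $(y^i,v^i)$ with

$$v^i=f(y^i)+\xi^i+e^i,\qquad i=1,\dots,m. \tag{1}$$

The points $y^i$ are i.i.d. with law $\varrho$. The *noise* terms $\xi^i$ are i.i.d., independent of the points, centred, and of norm at most one. They may be zero. The *measurement errors* $e^i$ are arbitrary, subject to $\|e^i\|\le\delta$.

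### 2.2 Holomorphy and hidden anisotropy

For $b\in[0,\infty)^d$, let

$$\mathcal R(b)=\Big\{z\in\mathbb C^d:\ \sum_{j=1}^d b_j\Big(\frac{|z_j-1|+|z_j+1|}{2}-1\Big)\le1\Big\}.$$

This is the usual union of Bernstein polyellipses [3, 4], since $(|z-1|+|z+1|)/2$ is the semi-major axis of the Bernstein ellipse through $z$.

**Definition.** The class $\mathcal H_d(p,B)$ consists of all $f:\mathcal U\to\mathcal V$ with the following property. For some $b$ with $\|b\|_p\le B$, the function $f$ extends holomorphically to a neighbourhood of $\mathcal R(b)$, with values in the complexification of $\mathcal V$, and has norm at most one on $\mathcal R(b)$.

For $B=1$ this is the $d$-variate version of the class $\mathcal H(p)$ in [4]. The learner knows $p$ and $B$, but nothing else about $b$.

### 2.3 Problem statement

We count real arithmetic operations and comparisons, together with sums, scalar multiples and inner products in $\mathcal V$.

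**Problem.** How many operations are needed to compute, from the data (1), a function $\hat f$ with $\|f-\hat f\|_2\le\epsilon$, for an arbitrary $f\in\mathcal H_d(p,B)$?

For lower bounds we take $\mathcal V=\mathbb R$, let the measurement error be a function of $y$, and use the SQ model [16]. An algorithm adaptively submits $Q$ measurable functions $\phi:\mathcal U\times\mathbb R\to[-1,1]$. For each, it receives $\mathbb E\phi(y,v)$ up to an adversarial error $\tau$. We call $Q/\tau^2$ its *SQ cost*. It *learns* the class if, for every target, it achieves error $\epsilon$ with probability at least $2/3$.

## 3 Sparse polynomial approximation and the residual sieve

### 3.1 Polynomial approximation

We use the following form of the standard sparsity estimate for holomorphic functions (cf. [12]). A proof is in §A.1.

**Lemma 1.** *There is a constant $C_0\ge2$ such that the following holds with $D=\lceil C_0L\rceil$. Let $f\in\mathcal H_d(p,B)$, and label the variables so that $b_1\ge b_2\ge\cdots$. Then there is a set $\Lambda_*$ with $|\Lambda_*|\le e^D$ and $\|f-f_{\Lambda_*}\|_2\le\epsilon/4$, all of whose elements satisfy*

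$$|\nu|\le D,\qquad |\operatorname{supp}\nu|\le D/\log L,\qquad \operatorname{supp}\nu\subseteq[1,e^D].$$

The set $\Lambda_*$ depends on the unknown order, so it is used only in the analysis.

### 3.2 The algorithm

Fix a parameter $0<\eta\le1-p$ and put

$$\sigma=1-\eta,\quad k=\lceil D^{p/\sigma}\rceil,\quad D'=\lceil2D/\eta\rceil,\quad \tau_1=e^{-2D},\quad\tau_2=e^{-2D/\eta}.$$

Note that $D^p\le k\le D$. Let $t_\ell=2^\ell k$, and let $\ell_*$ be the largest $\ell$ with $t_\ell\le D$. Let $K$ be the constant of Lemma 7 below. For $J\subseteq[d]$, define

$$\mathcal M(J,t)=\{\mu:\ \operatorname{supp}\mu\subseteq J,\ \ |\operatorname{supp}\mu|\le t,\ \ t/\log D<|\mu|\le D'\}.$$

Given a current index set $\Lambda$, the algorithm uses the statistics

$$\tilde c_\nu=\frac1m\sum_{i}v^i\Psi_\nu(y^i),\qquad \hat f=\sum_{\nu\in\Lambda}\tilde c_\nu\Psi_\nu,\qquad \tilde h_\mu=\frac1m\sum_i\|v^i-\hat f(y^i)\|^2\,\Psi_\mu(y^i).$$

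**Residual sieve.** Start with $\Lambda=\emptyset$. Perform the following round $\lceil2\log_2(2/\epsilon)\rceil$ times, and then return $\hat f$.

1. Set $J_0=[d]$. For $\ell=0,\dots,\ell_*$, *flag* each $\mu\in\mathcal M(J_\ell,t_\ell)$ with $|\tilde h_\mu|>\tau_2/2$. Greedily choose a maximal family of these flagged indices with pairwise disjoint supports, and let $J_{\ell+1}$ be the union of their supports.
2. Form the candidate set
$$\mathcal C=\{\nu:\ |\nu|\le D,\ \ |\operatorname{supp}\nu\cap(J_\ell\setminus J_{\ell+1})|\le Kt_\ell\ \text{ for }0\le\ell\le\ell_*\}.$$
3. Add to $\Lambda$ every $\nu\in\mathcal C$ with $\|\tilde c_\nu\|>\tau_1$.

Only $O(k)$ variables at a time are chosen from all of $[d]$. Larger interactions are sought within the sets $J_1\supseteq J_2\supseteq\cdots$, whose sizes will be bounded independently of $d$.

## 4 Main results

The first theorem is proved in Appendix A, and the other two results in Appendix B.

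**Theorem 2 (Upper bound).** *There are constants $c_1,c_2$ such that the following holds. Let $0<\eta\le1-p$, $0<\alpha<1$ and $f\in\mathcal H_d(p,B)$. Suppose that*

$$m=\lceil\epsilon^{-c_1/\eta}\log(2d/\alpha)\rceil,\qquad\delta\le\epsilon^{c_1/\eta}.$$

*Then, with probability at least $1-\alpha$, the residual sieve returns a polynomial $\hat f$ with at most $\epsilon^{-c_1}$ Legendre terms and $\|f-\hat f\|_2\le\epsilon$, using at most*

$$d^{\,c_2L^{p/(1-\eta)}}\exp\big(c_2\eta^{-1}L\log^2L\big)\log(2/\alpha) \tag{2}$$

*operations. For $\mathcal V=\mathbb R$ it can be run as an SQ algorithm, with SQ cost bounded by (2) without the last factor.*

Taking $\eta=1/\log L$ and constant $\alpha$ gives the bound

$$d^{O(L^p)}\exp\big(O(L\log^3L)\big)\le(d/\epsilon)^{O(L^p)}.$$

**Theorem 3 (Lower bounds).** *Let $\mathcal V=\mathbb R$ and $d\ge L^2$.*

*(a) Let $\delta=0$, and let the noise be uniform on $[-w,w]$ for some $0<w\le1$. Every SQ algorithm that learns $\mathcal H_d(p,B)$ has SQ cost at least $\frac w6\,d^{cL^p}$.*

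*(b) Fix $A\ge1$ and $c_0>0$, and set*
$$\theta=\frac{p}{1-(1-p)/A}.$$
*Let $\epsilon$ be sufficiently small in terms of $p,A,c_0$. Every SQ algorithm that learns $\mathcal H_d(p,B)$ whenever $|v-f(y)|\le c_0\epsilon^A$ has SQ cost at least $\frac16\epsilon^{A+1}d^{\,c'(L/\log L)^\theta}$, where $c'=c'(p,A)>0$.*

**Proposition 4 (Exhaustive search).**

*(a) Let $\mathcal V=\mathbb R$ and $d\ge L^2$. A linear space that approximates every $f\in\mathcal H_d(p,B)$ to error $\epsilon$ has dimension at least $d^{cL/\log L}$.*

*(b) Suppose that the pairs in (1) are i.i.d. and $\delta\le\epsilon/8$. Then error $\epsilon$ can be achieved with probability $2/3$ in $d^{CL/\log L}\epsilon^{-C}$ operations. For $\mathcal V=\mathbb R$, the same bound holds for the SQ cost.*

These results give the table in §1.2. For its second row, take $\eta=c_1/A$ in Theorem 2. For its third row, take $A=1$ in Theorem 3(b). In particular, an error bound that is linear in the measurement error, with a fixed constant, forces SQ cost $d^{\Omega(L/\log L)}$ when $d\ge1/\epsilon$.

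The exponent $L^p$ has a simple informal explanation. A residual of size $\epsilon$ can oscillate in $y_j$ at frequency about $Lb_j$ while its norm stays constant. Lemma 6 shows that substantially faster dependence must be visible in the squared norm. The number of variables that can take part in an invisible interaction is thus about

$$\sum_j\min\{1,(Lb_j)^2\}\le(BL)^p .$$

Some imprecision in the labels is customary in real-valued SQ lower bounds, because unrestricted queries can exploit infinitely precise values [19]. Theorem 3(a) retains its order for $w$ as small as $d^{-cL^p/2}$.

## 5 Conclusion

In the SQ model, not knowing the order of the variables rules out polynomial-time learning of holomorphic functions. With accurate data or independent noise, the optimal exponent of $d$ is of order $\log^p(1/\epsilon)$, well below that of exhaustive search. With worst-case errors comparable to the target accuracy, exhaustive search is optimal up to a constant in the exponent.

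Our lower bounds do not cover non-SQ algorithms, such as lattice methods applied to exact labels [18]. We also leave open whether the faster running time is compatible with a rate-optimal sample size, and whether the factor $\exp(O(L\log^3L))$ can be made polynomial in $1/\epsilon$.

## Appendix A. Proof of Theorem 2

The analysis applies to any choice of maximal families in the sieve. We may therefore relabel the variables so that $b$ is nonincreasing, which gives

$$b_j\le Bj^{-1/p}. \tag{3}$$

### A.1 Polynomial approximation bounds

*Proof of Lemma 1.* Let $\gamma=(1-p)/(2p)$. By (3), $\sum_jb_jj^\gamma\le B\sum_jj^{-1-\gamma}\le C$. Hence $\mathcal R(b)$ contains the product of the Bernstein ellipses with semi-major axes $1+cj^\gamma$. There is a constant $j_0$ such that, for $j>j_0$, the $j$th ellipse contains the disc of radius $2^{q_j}$, where $q_j=\lceil\frac\gamma2\log_2(j+1)\rceil$.

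Fix $z_j$ in the $j$th ellipse for $j\le j_0$, and $y_j\in[-1,1]$ for $j>j_0$. The function

$$\zeta\mapsto f\big((z_j)_{j\le j_0},(\zeta^{q_j}y_j)_{j>j_0}\big)$$

is holomorphic and bounded by one for $|\zeta|\le2$. Its Taylor polynomial of degree $n$, evaluated at $\zeta=1$, has error at most $2^{-n}$. This approximation is a polynomial in $(y_j)_{j>j_0}$ whose exponents satisfy $\sum_{j>j_0}q_j\nu_j\le n$. It is holomorphic and bounded by two in the first $j_0$ variables. Truncating its Chebyshev series at degree $n$ in each of those variables adds an error of at most $Ce^{-cn}$.

With $n=\lceil CL\rceil$, we obtain a uniform $\epsilon/4$-approximation whose exponents lie in

$$\Lambda_*=\Big\{\nu:\sum_j\nu_j\log(j+1)\le C'L\Big\}$$

for a constant $C'$. This set is downward closed, so its monomials and its Legendre polynomials span the same space. Thus $\|f-f_{\Lambda_*}\|_2\le\epsilon/4$. Moreover,

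$$|\Lambda_*|\le e^{2C'L}\prod_{j\ge1}\big(1-(j+1)^{-2}\big)^{-1}=2e^{2C'L}.$$

Every $\nu\in\Lambda_*$ satisfies $|\nu|\log2\le C'L$ and $\log(|\operatorname{supp}\nu|!)\le C'L$, and it is supported in $[1,e^{C'L}]$. A sufficiently large $C_0$ gives all the claims. ∎

We record three elementary estimates. First, Laplace's integral gives $|P_n(z)|\le(|z|+|z^2-1|^{1/2})^n$ for the classical Legendre polynomials. Since $|P_n|\le1$ on $[-1,1]$ and $2n+1\le3^n$, we have

$$\|\Psi_\mu\|_{L^\infty(\mathcal U)}\le2^{|\mu|},\qquad|\Psi_\mu(z)|\le(5R)^{|\mu|}\quad\text{if }\|z\|_\infty\le R,\ R\ge1. \tag{4}$$

Second, suppose that $F$ is holomorphic and bounded by $M$ on the polydisc of radius $a\ge2$. Then its Legendre coefficients satisfy

$$\|F_\mu\|\le2Ma^{-|\mu|}. \tag{5}$$

Indeed, the homogeneous Taylor term of degree $n$ is bounded by $Ma^{-n}$ on the real cube, and $\Psi_\mu$ is orthogonal to the terms with $n<|\mu|$. Third,

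$$\sum_{\mu\in\mathbb N_0^u}2^{-|\mu|}=2^u. \tag{6}$$

### A.2 From the squared residual to joint influences

In §A.2 and §A.3 we fix a finite set $\Lambda$ and write

$$r=f-f_\Lambda,\qquad\lambda=\|r\|_2,\qquad h_\mu=\int\|r(y)\|^2\Psi_\mu(y)\,d\varrho(y).$$

For $T\subseteq[d]$, let $g(x)=r(x,\cdot)$ for $x\in[-1,1]^T$. This function takes values in the Hilbert space of square-integrable $\mathcal V$-valued functions of the remaining variables.

**Lemma 5.** *Let $|T|=u\ge1$, and suppose that $b_j\le\beta$ for $j\in T$ and that $a=1/(10u\beta)\ge2$. Then $g$ extends holomorphically to the polydisc of radius $a$, where $\|g\|\le4^u$. Moreover,*

$$|h_\mu|\le32^ua^{-|\mu|}\qquad\text{whenever }\operatorname{supp}\mu\subseteq T, \tag{7}$$

*and $\|g(x)\|^2=\sum_{\operatorname{supp}\mu\subseteq T}h_\mu\Psi_\mu(x)$ for all real $x$ with $\|x\|_\infty\le a/10$, provided that $a\ge10$.*

*Proof.* The set $\mathcal R(b)$ contains every point with $|z_j|\le10a$ for $j\in T$ and $z_j\in[-1,1]$ otherwise. By (5), the $\mu$th Legendre coefficient of $x\mapsto f(x,\cdot)$ has norm at most $2(10a)^{-|\mu|}$. Its squared norm is $\sum_{\nu_T=\mu}\|c_\nu\|^2$. Passing from $f$ to $r$ only deletes terms from this sum, so the same bound holds for the coefficients of $g$. By (4) and (6), the Legendre series of $g$ converges uniformly on the polydisc of radius $a$ and is bounded there by $2\cdot2^u\le4^u$.

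Let $[\cdot,\cdot]$ be the complex-bilinear extension of the inner product. Then $[g,g]$ is holomorphic, is bounded by $16^u$, and equals $\|g\|^2$ at real points. Its Legendre coefficients are the $h_\mu$ with $\operatorname{supp}\mu\subseteq T$, so (5) gives (7). By (4) and (6), its Legendre series converges uniformly on the polydisc of radius $a/10$ when $a\ge10$. The identity theorem identifies the sum with $[g,g]$. ∎

The *joint influence* of $T$ is

$$I_T=\sum_{\nu\notin\Lambda,\ T\subseteq\operatorname{supp}\nu}\|c_\nu\|^2 .$$

The next lemma bounds it when the squared residual, averaged over the other variables, is nearly a polynomial of degree $s$.

**Lemma 6.** *Let $\lambda\ge e^{-D}$, $s\ge0$ and $1\le|T|=u\le D$. Suppose that $b_j\le\beta\le1$ for $j\in T$, and that $|h_\mu|\le\tau_2$ whenever $\operatorname{supp}\mu\subseteq T$ and $s<|\mu|\le D'$. Then*

$$I_T\le\lambda^2\beta^{-s}\,(C_1D\beta^\sigma)^{2u},\qquad C_1=6400e .$$

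*Proof.* Let $a=1/(10u\beta)$ and $R=a^\sigma/10$, so that

$$\frac1{uR}\le100\beta^\sigma. \tag{8}$$

If $R<4$, then (8) gives $D\beta^\sigma>1/400$, and the claim follows from $I_T\le\lambda^2$. Assume that $R\ge4$. Then $a\ge40$, and Lemma 5 applies.

*Step 1: a bound on a large real cube.* Let $\operatorname{supp}\mu\subseteq T$. There are three cases.

- If $|\mu|\le s$, then (4) gives $|h_\mu|\le2^{|\mu|}\lambda^2$. Hence $|h_\mu|a^{\sigma|\mu|}\le(2a)^s\lambda^2$.
- If $s<|\mu|\le D'$, then the hypothesis and (7) give $|h_\mu|\le\tau_2^\eta(32^ua^{-|\mu|})^\sigma$. Hence $|h_\mu|a^{\sigma|\mu|}\le32^ue^{-2D}$.
- If $|\mu|>D'$, then (7) gives $|h_\mu|a^{\sigma|\mu|}\le32^ua^{-\eta|\mu|}\le32^ue^{-2D}$.

Each bound is at most $32^u(2a)^s\lambda^2$. By Lemma 5, (4) and (6), every $x\in[-R,R]^T$ satisfies

$$\|g(x)\|^2\le\sum_{\operatorname{supp}\mu\subseteq T}|h_\mu|a^{\sigma|\mu|}2^{-|\mu|}\le64^u(2a)^s\lambda^2=:M^2 .$$

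*Step 2: a bound in a complex neighbourhood.* Set $\omega=u/(2D)\le1/2$. Take real vectors $x,x'$ with $\|x\|_\infty\le R/2$ and $\|x'\|_\infty\le\omega R/2$, and define

$$\varphi(\zeta)=g(x+\zeta x'/\omega),\qquad|\zeta|\le1.$$

Step 1 gives $\|\varphi\|\le M$ on $[-1,1]$. Lemma 5 gives $\|\varphi\|\le4^u\le Me^D$ on the whole disc. The function $\log\|\varphi\|$ is subharmonic. In the upper half-disc, the harmonic measure of the semicircle at $i\omega$ is $\frac4\pi\arctan\omega\le2\omega$. The maximum principle therefore yields

$$\|g(x+ix')\|=\|\varphi(i\omega)\|\le Me^{2\omega D}=Me^u.$$

*Step 3: the mixed derivative.* Since $1+\omega R/2\le R/2$, Step 2 applies throughout the polydisc of radius $\omega R/2=uR/(4D)$ about any $x\in[-1,1]^T$. With $\partial_T=\prod_{j\in T}\partial_j$, Cauchy's estimate and (8) give

$$\|\partial_Tg(x)\|\le M\Big(\frac{4eD}{uR}\Big)^u\le M(400eD\beta^\sigma)^u .$$

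Let $\mathbb E_j$ denote averaging over $y_j$. Then $I_T^{1/2}=\|\prod_{j\in T}(\mathrm{Id}-\mathbb E_j)r\|_2$. For each $x$, the vector $\prod_{j\in T}(\mathrm{Id}-\mathbb E_j)g(x)$ is an average of oriented integrals of $\partial_Tg$ over boxes of volume at most $2^u$. Hence $I_T^{1/2}\le M(800eD\beta^\sigma)^u$. The claim follows from the definition of $M$ and the inequality $2a\le1/\beta$. ∎

### A.3 The number of hidden variables

**Lemma 7.** *There is a constant $K\ge1$ such that the following holds. Let $\lambda\ge e^{-D}$, $k\le t\le D$ and $U\subseteq[d]$. If $|h_\mu|\le\tau_2$ for all $\mu\in\mathcal M(U,t)$, then*

$$\sum_{\substack{\nu\in\Lambda_*\setminus\Lambda\\|\operatorname{supp}\nu\cap U|>Kt}}\|c_\nu\|^2\le3\log(D)\,e^{-t}\lambda^2 .$$

*Proof.* Let $s=t/\log D$. Choose a constant $\kappa\ge\max\{B,e^{32/p}\}$ such that

$$eC_1^2B^2x^{-1/2}\log x\le x^{-1/4}\qquad\text{for all }x\ge\kappa .$$

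Put $\kappa_i=\kappa^{(3/2)^i}$ and $i_*=\lceil\log D/\log(3/2)\rceil\le3\log D$. Then $\kappa_{i_*}\ge e^D$. For $0\le i<i_*$, define

$$G_i=U\cap(k\kappa_i,k\kappa_{i+1}],\qquad\beta_i=B(k\kappa_i)^{-1/p},\qquad u_i=\Big\lceil\frac8p\Big(s+\frac t{\log\kappa_i}\Big)\Big\rceil .$$

Since $D$ is large, $u_i\le t$. By (3), $b_j\le\beta_i\le1$ on $G_i$. The inequalities $k^{\sigma/p}\ge D$, $\sigma\ge p$ and $k\le D$ imply

$$D\beta_i^\sigma\le B/\kappa_i,\qquad\beta_i^{-s}\le(e^t\kappa_i^s)^{1/p}.$$

Lemma 6 applies to every $T\subseteq G_i$ of size $u_i$. There are at most $(ek\kappa_i^{3/2}/u_i)^{u_i}$ such sets, and $k/u_i\le\log\kappa_i$. Therefore

$$\begin{aligned}
\sum_{\substack{\nu\notin\Lambda\\|\operatorname{supp}\nu\cap G_i|\ge u_i}}\|c_\nu\|^2
&\le\sum_{T\subseteq G_i,\ |T|=u_i}I_T\\
&\le\lambda^2(e^t\kappa_i^s)^{1/p}\big(eC_1^2B^2\kappa_i^{-1/2}\log\kappa_i\big)^{u_i}\\
&\le\lambda^2(e^t\kappa_i^s)^{1/p}\kappa_i^{-u_i/4}\\
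&\le\lambda^2(e^t\kappa_i^s)^{-1/p}\le\lambda^2e^{-t}.
\end{aligned}$$

Now let $\nu\in\Lambda_*\setminus\Lambda$ appear in none of these $i_*$ sums. Its support lies in $[1,e^D]$, so

$$|\operatorname{supp}\nu\cap U|\le k\kappa+\sum_{i<i_*}(u_i-1)\le\kappa t+\frac8p\Big(3t+\frac{3t}{\log\kappa}\Big)\le\Big(\kappa+\frac{48}p\Big)t .$$

The lemma follows with $K=\kappa+48/p$. ∎

### A.4 Proof of Theorem 2

*Step 1: accuracy of the statistics.* Let

$$\Lambda^\dagger=\{\nu:|\nu|\le D,\ \|c_\nu\|\ge\tau_1/2\},\qquad Z=e^{6D/\eta}.$$

Parseval's identity gives $|\Lambda^\dagger|\le4e^{4D}\le Z$. For $\Lambda\subseteq\Lambda^\dagger$, $r=f-f_\Lambda$ and $|\mu|\le D'$, estimate (4) gives $\|r(y)+\xi\|\le Z$ and $|\Psi_\mu(y)|\le Z$.

Consider the random variables

$$(f(y)+\xi)\Psi_\nu(y)\quad(|\nu|\le D),\qquad\|r(y)+\xi\|^2\Psi_\mu(y)\quad(\Lambda\subseteq\Lambda^\dagger,\ 0<|\mu|\le D').$$

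Their means are $c_\nu$ and $h_\mu$. For the second family, this holds because $\xi$ is centred and independent of $y$, and $\Psi_\mu$ has mean zero. There are at most $2^{Z+1}(d+1)^{D'}$ of these variables, each bounded by $Z^3$.

By the bounded differences inequality, an average of $m$ i.i.d. Hilbert-valued variables bounded by $Z^3$ is within $Z^3(1+\sqrt{2x})/\sqrt m$ of its mean with probability at least $1-e^{-x}$. For large enough $c_1$, we have $m\ge CZ^{21}\log(2d/\alpha)$ and $\delta\le Z^{-8}$. Thus, with probability at least $1-\alpha$, all these averages have error at most $Z^{-7}$. We work on this event from now on.

Including the measurement errors, we obtain $\|\tilde c_\nu-c_\nu\|\le2Z^{-7}\le\tau_1/2$. The set $\Lambda$ therefore always stays inside $\Lambda^\dagger$. It follows that $v^i-\hat f(y^i)$ differs from $r(y^i)+\xi^i$ by at most $3Z^{-5}$ in norm. Consequently, in every round,

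$$|\tilde h_\mu-h_\mu|\le10Z^{-3}\le\tau_2/4. \tag{9}$$

For $\mathcal V=\mathbb R$, the same estimates follow if each empirical average is replaced by a statistical query. It suffices to divide the query by $4Z^3$, clip it to $[-1,1]$, and use tolerance $Z^{-11}$.

*Step 2: each round halves the squared error.* Suppose that a round begins with $\lambda=\|f-f_\Lambda\|_2\ge\epsilon/2$. Then $\lambda\ge e^{-D}$.

By maximality, the support of every index flagged at stage $\ell$ meets $J_{\ell+1}$. Thus no element of $\mathcal M(J_\ell\setminus J_{\ell+1},t_\ell)$ is flagged. By (9), Lemma 7 applies with $U=J_\ell\setminus J_{\ell+1}$ and $t=t_\ell$. Summing over $\ell$ and using $k\ge D^p$ gives

$$\sum_{\nu\in\Lambda_*\setminus(\Lambda\cup\mathcal C)}\|c_\nu\|^2\le3(1+\log_2D)\log(D)\,e^{-k}\lambda^2\le\lambda^2/8 .$$

Each index in $\Lambda_*\cap\mathcal C$ that is not selected has $\|c_\nu\|\le2\tau_1$. These indices contribute at most $4e^D\tau_1^2\le\lambda^2/8$ in total. The indices outside $\Lambda_*$ contribute at most $\epsilon^2/16\le\lambda^2/4$. The new squared error is therefore at most $\lambda^2/2$.

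Initially $\lambda\le1$, and $\lambda$ never increases. After the prescribed number of rounds, $\lambda\le\epsilon/2$. Finally, $\|\hat f-f_\Lambda\|_2\le2Z^{-7}|\Lambda|^{1/2}\le\epsilon/2$. This proves the error bound. The number of terms is at most $4e^{4D}\le\epsilon^{-c_1}$.

*Step 3: the sets $J_\ell$ are small.* Let $\mu$ be flagged at stage $\ell$, and let $n$ be the least element of $T=\operatorname{supp}\mu$. By (3), we may take $\beta=B/n$ in Lemma 5, which gives $a\ge n/(10BD)$. Either $a<2$, or (7) and (9) imply

$$\tau_2/4\le|h_\mu|\le32^Da^{-t_\ell/\log D}.$$

In both cases $\log n\le CD\log D/(\eta t_\ell)$, where we used $t_\ell\le D$. Disjoint supports have distinct least elements, and each support has at most $D$ elements. Hence

$$(1+|J_{\ell+1}|)^{t_{\ell+1}}\le\exp(C\eta^{-1}D\log D),\qquad0\le\ell\le\ell_*. \tag{10}$$

*Step 4: the cost.* A support of size at most $D$ carries at most $2^{D+D'}$ indices of degree at most $D'$. Stage $0$ therefore examines at most $(d+1)^k2^{D+D'}$ indices. By (10), each later stage examines at most $\exp(C\eta^{-1}D\log D)$ indices.

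The support of a candidate has at most $Kt_\ell$ elements in $J_\ell\setminus J_{\ell+1}$. It has at most $D\le t_{\ell_*+1}$ elements in $J_{\ell_*+1}$. Choosing these parts separately enumerates $\mathcal C$ from a list of length at most

$$4^D\prod_{\ell=0}^{\ell_*+1}(1+|J_\ell|)^{Kt_\ell}\le(d+1)^{Kk}\exp(C\eta^{-1}D\log^2D).$$

Each statistic takes $mZ^{O(1)}$ operations. The greedy selection needs one pass over the flagged indices, and there are $O(L)$ rounds. Since $D\le CL$ and $k\le CL^{p/(1-\eta)}$, we obtain (2). The same count, with tolerance $Z^{-11}$, bounds the SQ cost. ∎

## Appendix B. Proofs of Theorem 3 and Proposition 4

In the lower bounds, $k$ denotes an integer with $1\le k\le L$, chosen separately in each proof. Since $d\ge L^2$, we have $\binom dk\ge d^{k/2}\ge3$.

For $S\subseteq[d]$ with $|S|=k$, let $b^S=k^{-1/p}\mathbf 1_S$ and $X_S(z)=\pi\sum_{j\in S}z_j$. Then $\|b^S\|_p=1$. Since $|z|\le(|z-1|+|z+1|)/2$, we have

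$$\sum_{j\in S}|z_j|\le k+k^{1/p}\le2k^{1/p}\qquad\text{on }\mathcal R(b^S). \tag{11}$$

### B.1 A statistical query bound

**Lemma 8.** *Let $P_S$ be the law of $(y,4\epsilon\cos X_S(y)+\xi)$, where $\xi$ is independent of $y$ and uniform on $[-w,w]$, $0<w\le1$. Suppose that functions $f_S$ satisfy $\|f_S-4\epsilon\cos X_S\|_2\le\epsilon/2$. If an SQ algorithm, given $P_S$, approximates $f_S$ to error $\epsilon$ with probability at least $2/3$ for every $S$, then*
$$\frac Q{\tau^2}\ge\frac w6\binom dk .$$

*Proof.* Let $S\ne S'$. Every nontrivial integer combination of $\mathbf 1_S$ and $\mathbf 1_{S'}$ is a nonzero integer vector. Hence $\int e^{i(nX_S+n'X_{S'})}d\varrho=0$ for all integers $(n,n')\ne(0,0)$. Modulo $2\pi$, the variables $X_S$ and $X_{S'}$ are thus independent and uniform. In particular, $\|f_S-f_{S'}\|_2\ge4\epsilon-\epsilon>2\epsilon$.

Let $q_S(y,v)$ be the conditional density of the label under $P_S$. Its marginal density $q_0(v)$ does not depend on $S$. Put $P_0=\varrho\otimes q_0\,dv$. By pairwise independence, the functions $q_S-q_0$ are orthogonal in $L^2(\mathcal U\times[-2,2],\varrho\otimes dv)$. Each has squared norm at most $1/(2w)$. For any query $\phi$, Bessel's inequality gives

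$$\sum_S\big(\mathbb E_{P_S}\phi-\mathbb E_{P_0}\phi\big)^2\le\frac2w .$$

The answer $\mathbb E_{P_0}\phi$ is therefore valid for all but at most $2/(w\tau^2)$ sets $S$. Let the oracle give this answer whenever it is valid.

Fix the internal randomness of the algorithm. For all but at most $2Q/(w\tau^2)$ sets $S$, it receives the same answers and produces the same output. This output is within $\epsilon$ of at most one $f_S$. Averaging over the randomness gives

$$\frac23\binom dk\le\frac{2Q}{w\tau^2}+1,$$

and the claim follows from $\binom dk\ge3$. ∎

### B.2 Proof of Theorem 3

*(a)* Take

$$k=\Big\lfloor\Big(\frac{\log(1/(4\epsilon))}{2\pi}\Big)^p\Big\rfloor,\qquad f_S=4\epsilon\cos X_S .$$

By (11), $|f_S|\le4\epsilon\exp(2\pi k^{1/p})\le1$ on $\mathcal R(b^S)$. Thus $f_S\in\mathcal H_d(p,B)$. Since $k\ge cL^p$, Lemma 8 gives the result.

*(b)* Put $\chi=(1-p)/(A-1+p)$, so that

$$\theta/p=1+\chi,\qquad1-\theta=(A-1)\chi .$$

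Let $n$ be the least positive integer with $n^{\chi n}\ge1/\epsilon$. Then $n$ is of order $L/\log L$, with constants depending on $p$ and $A$. Minimality also gives $n^{\chi n}\le(en)^\chi/\epsilon$. Set $k=\lfloor n^\theta/50\rfloor$. Let $P$ be the Taylor polynomial of the cosine of degree $n-1$, and define $f_S=4\epsilon P(X_S)$.

By (11), $|X_S|\le W:=n^{1+\chi}/(2e)$ on $\mathcal R(b^S)$. For small $\epsilon$ we have $W\ge n$, and so on $\mathcal R(b^S)$,

$$|f_S|\le4\epsilon\sum_{l<n}\frac{W^l}{l!}\le4\epsilon\Big(\frac{eW}n\Big)^n\le4\cdot2^{-n}(en)^\chi\le1 .$$

Thus $f_S\in\mathcal H_d(p,B)$. On $\mathcal U$ we have $|X_S|\le\pi k$, and Taylor's theorem gives

$$|f_S-4\epsilon\cos X_S|\le4\epsilon\Big(\frac{e\pi k}n\Big)^n\le4\epsilon\,2^{-n}n^{-(A-1)\chi n}\le4\cdot2^{-n}\epsilon^A .$$

Take $w=\epsilon^{A+1}$. Under $P_S$, the label differs from $f_S(y)$ by at most $(4\cdot2^{-n}+\epsilon)\epsilon^A$, which is at most $c_0\epsilon^A$ for small $\epsilon$. Lemma 8 completes the proof. ∎

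### B.3 Proof of Proposition 4

*(a)* The functions $\Psi_{\mathbf 1_S}=\prod_{j\in S}\sqrt3\,y_j$ are orthonormal. By (11), they are bounded by $(2\sqrt3\,k^{1/p})^k$ on $\mathcal R(b^S)$. Hence $2\epsilon\Psi_{\mathbf 1_S}\in\mathcal H_d(p,B)$ for $k=\lfloor cL/\log L\rfloor$. Let $\Pi$ be the orthogonal projection onto an approximating space, which we may assume to be finite-dimensional. Then $\|\Pi\Psi_{\mathbf 1_S}\|_2^2\ge3/4$ for every $S$. The dimension is therefore $\operatorname{tr}\Pi\ge\frac34\binom dk$.

*(b)* Let $\bar f=\mathbb E[v\mid y]$, so that $\|\bar f-f\|_2\le\epsilon/8$ and $\|\bar f\|_2\le2$. There are at most $(d+1)^{D/\log L}4^D$ indices with $|\nu|\le D$ and $|\operatorname{supp}\nu|\le D/\log L$. Estimate the corresponding coefficients of $\bar f$ to accuracy $e^{-4D}$. As in §A.4, this takes $e^{CD}\log d$ samples, or statistical queries of tolerance $e^{-CD}$.

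Let $\Lambda$ consist of the indices whose estimates have norm greater than $\tau_1$, and return the estimated expansion over $\Lambda$. Parseval's identity gives $|\Lambda|\le16e^{4D}$. The estimation error is therefore at most $4e^{-2D}\le\epsilon/4$. By Lemma 1, every element of $\Lambda_*$ was examined, so

$$\|f-\bar f_\Lambda\|_2\le\|f-f_{\Lambda_*}\|_2+2\|f-\bar f\|_2+\|\bar f_{\Lambda_*\setminus\Lambda}\|_2\le\frac\epsilon4+\frac\epsilon4+2\tau_1e^{D/2}\le\frac{3\epsilon}4 .$$

The total error is at most $\epsilon$, and the cost is $d^{CL/\log L}\epsilon^{-C}$. ∎
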